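\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[margin=2.54cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\VV}{\mathbb V}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\x}{{\bm x}}
\newcommand{\w}{{\bm w}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bt}{{\bm t}}
\newcommand{\g}{{\bm\gamma}}
\newcommand{\xit}{\tilde{\bm\xi}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sub}{sub}

\title{Instance-Optimal Prescriptive Analytics with Side Information:\\ A Variance-Adaptive Weighting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

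\begin{document}
\maketitle

\begin{abstract}
We study stochastic optimization with side information when the underlying distribution is accessible only through past observations. The known suboptimality bound for the variance-regularized Nadaraya-Watson (NW) scheme is asymptotic, is tied to one kernel and one bandwidth, and has no term for the smoothing bias. We propose a scheme that chooses its weights from the data, separately for each decision, and prove a bound that holds for every sample size and every configuration of the covariates. The scheme competes with the best of all weight vectors, tuned to the unknown conditional variances of the optimal decision, and it loses no logarithmic factor in the sample size. A lower bound shows that no rule can do better, up to a factor depending only on dimension and smoothness, even if it is told the cost distribution of the optimal decision. For random covariates we deduce the minimax rates at every smoothness level. For smoothness at most two and large decision sets we also obtain the exact minimax constant.

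\medskip\noindent Keywords: stochastic optimization; side information; Nadaraya-Watson estimator; variance regularization; oracle inequalities; minimax lower bounds
\end{abstract}

\section{Introduction}

A decision maker often sees covariates $\g\in\RR^p$, such as a weather report or a market index, before committing to a decision $\x\in\X$ whose cost $\ell(\x,\xit)$ depends on a random vector $\xit$. Her goal is to solve
\begin{equation}\label{eq:SO}\tag{$\mathcal{SO}$}
\min_{\x\in\X}\;\EE_\g[\ell(\x,\xit)],
\end{equation}
where $\EE_\bt$ and $\VV_\bt$ denote the mean and variance given that the covariates equal $\bt$. She has only a sample $(\g^1,\bm\xi^1),\dots,(\g^n,\bm\xi^n)$. If $\x^\star$ solves \eqref{eq:SO}, the quality of her decision is measured by
\[
\sub(\x)=\EE_\g[\ell(\x,\xit)]-\EE_\g[\ell(\x^\star,\xit)].
\]
\citet{SWHH} observed that this suboptimality can be made smaller when $\x^\star$ carries little risk, as measured by $\VV_\g[\ell(\x^\star,\xit)]$. We determine how small it can be made. The next example shows that the answer involves more than this one number.

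\begin{example}[Three Hedging Problems]
An investor picks one of finitely many portfolios after seeing a scalar market index $\gamma$. The index has a positive continuous density, and the first two conditional moments of the costs have four bounded derivatives. Theorem~\ref{thm:rates} gives the best suboptimality that can be guaranteed in three situations. If the optimal portfolio is risky, it is of order $n^{-4/9}$. If the optimal portfolio is a perfect hedge at the observed value $\gamma$, it is of order $n^{-2/3}$. If the hedge is perfect on a whole neighborhood of $\gamma$, it is of order $n^{-4/5}$. The variance at $\gamma$ is zero in both of the last two situations.
\end{example}

\noindent A good scheme should therefore learn how the risk of each decision varies with the covariates and weight the observations accordingly.

\subsection{Literature Review}

Locally weighted approximations of \eqref{eq:SO} go back to \citet{HPB}, and \citet{BK} prove that several of them are consistent. The work closest to ours is that of \citet{SWHH}, who add an empirical standard deviation to the NW objective. Their Theorems~4 and~5, recalled in Section~\ref{sec:NW}, bound the suboptimality in terms of $\VV_\g[\ell(\x^\star,\xit)]$ by means of moderate deviations theory. \citet{WHH} give a finite-sample bound for the unregularized scheme with Lipschitz conditional means. It is of order $n^{-1/(p+2)}$ up to logarithms and does not improve when the variance is small. \citet{WCW} and \citet{FCHW} study distributionally robust models built on kernel weights. \citet{HHL} exploit higher smoothness through kernel ridge regression, with a rate slower than $n^{-1/2}$, and prove a lower bound for rules with nonnegative weights. We know of no earlier variance-dependent bound for \eqref{eq:SO} that comes with a matching lower bound.

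We borrow several ideas. Variance penalties are due to \citet{MP}; see also \citet{DN}. \citet{BM} and \citet{Kallus} penalize both bias and variance in prescriptive problems. Minimizing an upper confidence bound, so that only its width at the optimum matters, is the pessimism principle \citep{JYW}. Our smoothness class and the optimization of linear weights over it come from \citet{SY}. The duality between optimal weights and hardest testing problems is developed by \citet{Donoho}, \citet{JN} and \citet{AK}, whose finite-sample results take the noise model as known. Selection from a net by robust tests is the method of \citet{LeCam} and \citet{Birge}. Finally, \citet{PR} obtain the analogue of the rate \eqref{eq:simple} below for estimating a small density of smoothness at most two, up to logarithms.

\subsection{Our Contributions}

We keep the standard deviation penalty of \citet{SWHH} and let the data choose the weights. The difficulty is that the same observations then serve to select the weights and to evaluate the decisions. We resolve it with a screening step that is unlikely to retain any weight vector outside a fixed set whose size does not grow with $n$. The main results are as follows.
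\begin{enumerate}
\item We prove finite-sample generalization and suboptimality bounds for arbitrary covariates and any smoothness level (Theorems~\ref{thm:gen} and~\ref{thm:main}). The suboptimality bound is a minimum over all $\w\in\RR^n$ and involves only the variances of $\x^\star$. Inserting the NW weights recovers the leading term of \citet{SWHH}, and halves it for large decision sets.
\item We prove a matching lower bound for each configuration of the covariates and each cost distribution of $\x^\star$ whose mean lies well inside the smoothness class (Theorem~\ref{thm:lower}).
\item For random covariates we find the minimax suboptimality jointly in the sample size, the variance, the number of decisions and the confidence level (Theorem~\ref{thm:rates}). For smoothness at most two and many decisions, our scheme attains the exact minimax constant (Theorem~\ref{thm:const}).
\end{enumerate}

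Section~\ref{sec:back} collects background material. Section~\ref{sec:gen} constructs the generalization bound, and Section~\ref{sec:scheme} analyzes the decision that minimizes it. Section~\ref{sec:random} treats random covariates, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\paragraph{Notation and terminology}
We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max(a,0)$. The Euclidean norm is $\|\cdot\|$, the Kullback-Leibler divergence is $\KL$, and $\asymp$ means equality up to constant factors. A \emph{rule} is a possibly randomized map from samples to decisions. A \emph{model} specifies the conditional distribution of $\xit$ at every $\bt\in\RR^p$.

\section{Background}\label{sec:back}

\subsection{The Regularized Nadaraya-Watson Approximation}\label{sec:NW}

Given a kernel $\mathcal K$ and a bandwidth $h$, the NW weights $\overline w_i$ are proportional to $\mathcal K((\g-\g^i)/h)$ and sum to one. \citet{SWHH} use the exponential kernel and minimize the weighted mean of the losses plus a multiple of their weighted standard deviation. They assume losses in $[0,1]$, a compactly supported $\xit$, a joint density with two bounded continuous derivatives, and a covariate density $f$ with $f(\g)>0$. For finite $\X$ and $\tau>0$, their Theorem~4 states that the suboptimality is at most
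\begin{equation}\label{eq:old}
\Big(\sqrt{\VV_\g[\ell(\x^\star,\xit)]}+\tau\Big)\sqrt{\frac{4\log(6|\X|/\delta)}{nh^pg(\g)(1+o(1))}}+\frac{2\log(6|\X|(1+2/\tau)/\delta)}{nh^pg(\g)(1+o(1))}
\end{equation}
with probability at least $1-\delta$, where $g(\g)=f(\g)/(2\int\mathcal K^2)$. Their Theorem~5 extends this to bounded sets by discretization. We use \eqref{eq:old} only for comparison.

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:conc}
Let $z_1,\dots,z_n$ be independent random variables in $[0,1]$, let $\bu\in\RR^n$ and let $a>0$. For either choice of sign, each of the following holds with probability at least $1-e^{-a}$:
\begin{align}
\pm\textstyle\sum_i u_i(z_i-\EE z_i)&\le\textstyle\sqrt{2a\sum_iu_i^2\VV[z_i]}+a\|\bu\|_\infty/3,\label{eq:C1}\\
\pm\textstyle\Big(\sqrt{\sum_iu_i^2z_i}-\sqrt{\sum_iu_i^2\EE z_i}\Big)&\le\sqrt{2a}\,\|\bu\|_\infty.\label{eq:C2}
\end{align}
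\end{lemma}
\begin{proof}
Inequality \eqref{eq:C1} is Bernstein's inequality \citep[Theorem~2.10]{BLM}. Put $S=\sum_iu_i^2z_i$ and $\omega=\|\bu\|_\infty$, so that $\sum_i\EE[(u_i^2z_i)^2]\le\omega^2\EE S$. Then \eqref{eq:C1} gives $S\le\EE S+\omega\sqrt{2a\EE S}+a\omega^2/3$, which implies \eqref{eq:C2} with the plus sign. Chernoff's method and the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give $S\ge\EE S-\omega\sqrt{2a\EE S}$, which implies the other case.
\end{proof}

\section{Generalization Bounds via Screened Moment Profiles}\label{sec:gen}

Fix $\beta>0$ and $L>0$. Let $\mathcal Q$ be the space of polynomials on $\RR^p$ of degree less than $\beta$, and let $K=\dim\mathcal Q$. Let $\HH$ be the set of measurable functions $\phi:\RR^p\to[0,1]$ for which some $q\in\mathcal Q$ satisfies
\[
|\phi(\bt)-q(\bt)|\le L\|\bt-\g\|^\beta\qquad\forall\bt\in\RR^p.
\]
This set is convex and is invariant under $\phi\mapsto1-\phi$. We work under the following conditions.
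\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{A1} The loss takes values in $[0,1]$. The covariates $\g^1,\dots,\g^n$ are arbitrary fixed points, and the $\bm\xi^i$ are drawn independently from the conditional distributions at these points.
\item\label{A2} For every $\x\in\X$, the function $\bt\mapsto\EE_\bt[\ell(\x,\xit)]$ belongs to $\HH$.
\item\label{A3} The function $\bt\mapsto\EE_\bt[\ell(\x^\star,\xit)^2]$ belongs to $\HH$.
\end{enumerate}
Random covariates are covered by conditioning. The assumptions in Section~\ref{sec:NW} imply \ref{A1}--\ref{A3} with $\beta=2$, $K=p+1$ and some $L$. Indeed, near $\g$ both conditional moments then have first and second derivatives bounded uniformly in $\x$, and away from $\g$ it suffices to enlarge $L$. Note that \ref{A3} says nothing about suboptimal decisions.

\subsection{Weights and Moment Profiles}

For $\w\in\RR^n$ and $\bv\in\RR^n_+$ we define an estimator, its worst-case bias and its variance by
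\begin{gather*}
\hat\EE_\w[\ell(\x,\xit)]=\tfrac12+\sum_iw_i\big(\ell(\x,\bm\xi^i)-\tfrac12\big),\\
B(\w)=\sup_{\phi\in\HH}\Big|\tfrac12+\sum_iw_i\big(\phi(\g^i)-\tfrac12\big)-\phi(\g)\Big|,\qquad V(\w,\bv)=\sum_iw_i^2v_i.
\end{gather*}
The NW, nearest neighbor and local polynomial estimators are special cases. By the definition of $\HH$,
\begin{equation}\label{eq:repro}
B(\w)\le L\sum_i|w_i|\,\|\g^i-\g\|^\beta\quad\text{whenever}\quad\sum_iw_iq(\g^i)=q(\g)\ \ \forall q\in\mathcal Q.
\end{equation}
Let $\X$ be finite, and fix $\delta\in(0,1)$ and a tolerance $\tau\in(0,1]$. Set
\begin{gather}
A=\log(|\X|/\delta)+60K,\qquad\lambda=\sqrt{2A}+\sqrt{2\log(2/\delta)},\nonumber\\
\Phi(\w,\bv)=2B(\w)+\lambda\sqrt{V(\w,\bv)}+(100/\tau)^2A\|\w\|_\infty.\label{eq:Phi}
\end{gather}
Let $\bv(\x)$ have entries $\VV_{\g^i}[\ell(\x,\xit)]$. An oracle would evaluate $\x$ with the weights that minimize $\Phi(\cdot,\bv(\x))$. Since $\bv(\x)$ is unknown, we prepare a finite list of guesses.

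A \emph{profile} is a pair $c=(\bm m^{c,1},\bm m^{c,2})$ of vectors with $m^{c,k}_i=\phi_k(\g^i)$ for some $\phi_1,\phi_2\in\HH$, such that $v^c_i:=m_i^{c,2}-(m_i^{c,1})^2\ge0$ for all $i$. It is a guess of the first two moments of the observed losses. With $b_i=\min\{L\|\g^i-\g\|^\beta,1\}$, define the norms
\[
\|\bu\|_c=\sum_ib_i|u_i|+\sqrt{A\,V(\bu,\bv^c)}+A\|\bu\|_\infty,\qquad\|\bu\|_{c,c'}=\max\{\|\bu\|_c,\|\bu\|_{c'}\},
\]
and the symmetric discrepancy
\begin{equation}\label{eq:rho}
\rho(c,c')=\max_{k\in\{1,2\}}\ \max_{\|\bu\|_{c,c'}\le1}\big|\bu^\top(\bm m^{c,k}-\bm m^{c',k})\big|.
\end{equation}
We call $c$ and $c'$ \emph{distant} if $\rho(c,c')>1000$. We call a set of profiles \emph{separated} if $\rho>3$ for any two distinct members. The following lemma is proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Let $\mathcal N$ be separated and let $c$ be any profile. For $r\ge1$, at most $(5r)^{6K}$ members $c'$ of $\mathcal N$ satisfy $\rho(c,c')\le r$. Moreover,
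\begin{equation}\label{eq:tail}
\sum_{c'\in\mathcal N\text{ distant from }c}e^{-A\rho(c,c')/300}\le e^{-A}.
\end{equation}
\end{lemma}

Since $\rho\le n$, separated sets have at most $(5n)^{6K}$ members. Fix a maximal one, $\mathcal N$. Every profile then has discrepancy at most $3$ from some member of $\mathcal N$.

Let $\mathcal W$ be the set of $\w$ with $w_i=w_j$ whenever $\g^i=\g^j$. Averaging the weights over repeated covariates does not increase $\Phi(\cdot,\bv^c)$. Hence, for every profile $c$, this continuous and coercive function has a minimizer $\w^c$ in $\mathcal W$. None of these objects depends on $\bm\xi^1,\dots,\bm\xi^n$.

\subsection{Generalization Bounds}

For each unordered distant pair $\{c,c'\}\subseteq\mathcal N$, fix $k$ and $\bu$ attaining the maximum in \eqref{eq:rho}. We say that $c\in\mathcal N$ is \emph{retained for $\x$} if, for every $c'\in\mathcal N$ distant from $c$, the corresponding $k$ and $\bu$ satisfy
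\begin{equation}\label{eq:test}
\Big|\sum_iu_i\big(\ell(\x,\bm\xi^i)^k-m_i^{c,k}\big)\Big|\le\frac{\rho(c,c')}4\quad\text{and}\quad A\sum_iu_i^2\big(\ell(\x,\bm\xi^i)-m_i^{c,1}\big)^2\le\rho(c,c').
\end{equation}
Each profile provides a regularized estimate
\[
U_c(\x)=\hat\EE_{\w^c}[\ell(\x,\xit)]+\sqrt{2A\sum_i(w_i^c)^2\big(\ell(\x,\bm\xi^i)-m_i^{c,1}\big)^2}+B(\w^c)+3A\|\w^c\|_\infty.
\]
Let $U(\x)$ be the least $U_c(\x)$ among the profiles retained for $\x$, or $+\infty$ if none is retained.

\begin{theorem}[Generalization Bound]\label{thm:gen}
Let $\X$ be finite and assume \ref{A1} and \ref{A2}. With probability at least $1-\delta/4$,
\[
\EE_\g[\ell(\x,\xit)]\le U(\x)\qquad\forall\x\in\X.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:gen}. A plain union bound over $\mathcal N$ would add a term of order $K\log n$ to $A$. The tests \eqref{eq:test} remove this term, even for decisions whose second moments match no profile. The next result, proved in Appendix~\ref{app:tight}, shows that $U$ is as tight as the oracle's bound.

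\begin{proposition}\label{prop:tight}
In the setting of Theorem~\ref{thm:gen}, fix $\x\in\X$ such that $\bt\mapsto\EE_\bt[\ell(\x,\xit)^2]$ belongs to $\HH$. With probability at least $1-3\delta/4$,
\[
U(\x)\le\EE_\g[\ell(\x,\xit)]+(1+\tau)\min_{\w\in\RR^n}\Phi(\w,\bv(\x)).
\]
\end{proposition}

\section{A Variance-Adaptive Regularization Scheme}\label{sec:scheme}

Our decision minimizes the generalization bound:
\begin{equation}\label{eq:VAW}\tag{$\mathcal{VAW}$}
\hat\x\in\operatorname*{argmin}_{\x\in\X}\;U(\x).
\end{equation}
Its parameters are $\beta$, $L$, $\delta$ and $\tau$. It needs no kernel or bandwidth, and no knowledge of the variances or of the covariate distribution.

\subsection{Suboptimality Bounds}

The following theorem is our main result.

\begin{theorem}[Suboptimality Bound for a Finite Set $\X$]\label{thm:main}
Assume \ref{A1}--\ref{A3}. For every $n$ and all covariates $\g^1,\dots,\g^n$, with probability at least $1-\delta$,
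\[
\sub(\hat\x)\le(1+\tau)\min_{\w\in\RR^n}\Bigg\{2B(\w)+\lambda\sqrt{\sum_{i=1}^nw_i^2\,\VV_{\g^i}[\ell(\x^\star,\xit)]}+\Big(\frac{100}\tau\Big)^2A\|\w\|_\infty\Bigg\}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:gen} gives $\EE_\g[\ell(\hat\x,\xit)]\le U(\hat\x)\le U(\x^\star)$. Now apply Proposition~\ref{prop:tight} to $\x^\star$.
\end{proof}

\begin{corollary}[Suboptimality Bound for a Bounded Set $\X$]
Let $\X\subset\RR^d$ have diameter $D$, and let $\ell$ be $M$-Lipschitz in $\x$. Assume \ref{A1} and \ref{A2}, and assume \ref{A3} for every decision. Run \eqref{eq:VAW} on an $\eta$-net $\X_\eta\subseteq\X$ of size at most $(1+2D/\eta)^d$. With probability at least $1-\delta$,
\[
\sub(\hat\x)\le M\eta+(1+\tau)\min_{\w\in\RR^n}\big\{\Phi(\w,\bv(\x^\star))+\lambda M\eta\|\w\|\big\}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:gen} to $\X_\eta$, and Proposition~\ref{prop:tight} to a point $\x'\in\X_\eta$ within $\eta$ of $\x^\star$. The conditional means of the costs of $\x'$ and $\x^\star$ differ by at most $M\eta$, and so do their conditional standard deviations. Hence $\sqrt{V(\w,\bv(\x'))}\le\sqrt{V(\w,\bv(\x^\star))}+M\eta\|\w\|$.
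\end{proof}

\begin{remark}[Comparison with \eqref{eq:old}]
Take the setting of Section~\ref{sec:NW} with $\beta=2$, $h\to0$ and $nh^p\to\infty$. The polynomial attached to any $\phi\in\HH$ has slope at most $2\sqrt L$, so
$B(\overline\w)\le L\sum_i\overline w_i\|\g^i-\g\|^2+2\sqrt L\|\sum_i\overline w_i(\g^i-\g)\|$.
Chebyshev's inequality for the kernel sums gives
\[
B(\overline\w)=O_P\Big(h^2+\frac h{\sqrt{nh^p}}\Big),\quad V(\overline\w,\bv(\x^\star))=\frac{\VV_\g[\ell(\x^\star,\xit)]+o_P(1)}{2nh^pg(\g)},\quad\|\overline\w\|_\infty=O_P\Big(\frac1{nh^p}\Big).
\]
For fixed $\tau$, the bound of Theorem~\ref{thm:main} is therefore at most
\[
(1+\tau)\Big(\sqrt A+\sqrt{\log(2/\delta)}\Big)\sqrt{\frac{\VV_\g[\ell(\x^\star,\xit)]+o_P(1)}{nh^pg(\g)}}+O_P\Big(h^2+\frac A{nh^p}\Big).
\]
In the moderate deviations regime $\log(|\X|/\delta)\to\infty$, the leading term is asymptotically at most $1+\tau$ times that of \eqref{eq:old}. If $\delta$ is fixed, this factor improves to $(1+\tau)/2$. The same decision $\hat\x$ enjoys this guarantee for every bandwidth. The term $h^2$ is absent from \eqref{eq:old}, but Remark~\ref{rem:bias} shows that a uniform bound must account for the bias.
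\end{remark}

\subsection{A Matching Lower Bound}

Our lower bounds concern the \emph{selection problem}, in which $\X=[N]$, $\bm\xi\in[0,1]^N$ and $\ell(j,\bm\xi)=\xi_j$. Every problem with $N$ decisions reduces to it by recording the $N$ losses. From now on we write $\Lambda=\log(N/\delta)$.

\begin{theorem}[Instance-Wise Lower Bound]\label{thm:lower}
Fix any covariates $\g^1,\dots,\g^n$, any $N\ge2$ and any $\delta\le1/16$. Let $(P_\bt)$ be a conditional distribution on $[0,1]$ whose second moment belongs to $\HH$ and whose mean $\mu$ satisfies $2\mu-\frac12\in\HH$. Let $v_i$ be the variance of $P_{\g^i}$, and put
\[
R=\min_{\w\in\RR^n}\Big\{B(\w)+\sqrt{\Lambda V(\w,\bv)}+\Lambda\|\w\|_\infty\Big\}.
\]
For every rule there is a model of the selection problem that satisfies \ref{A1}--\ref{A3}, in which the cost of $\x^\star$ has conditional distribution $(P_\bt)$, and under which the rule has suboptimality at least $R/500$ with probability greater than $\delta$.
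\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. The condition on $\mu$ says that it takes values in $[1/4,3/4]$ and has smoothness constant $L/2$. For $\tau=1$, the bound of Theorem~\ref{thm:main} is at most an absolute constant times $(1+K/\Lambda)R$. The two theorems thus agree up to a factor $O(K)$, and up to an absolute constant once $\Lambda\ge K$. The rule in Theorem~\ref{thm:lower} may depend on $(P_\bt)$, whereas \eqref{eq:VAW} does not.

\section{Minimax Rates for Random Covariates}\label{sec:random}

Now let the covariates be i.i.d.\ with a density $f$ that is continuous and positive at $\g$. Among the models that satisfy \ref{A1}--\ref{A3} given the covariates, we consider two classes:
\[
\mathcal P_1(\sigma):\ \ \VV_\g[\ell(\x^\star,\xit)]\le\sigma^2,\qquad\qquad\mathcal P_0(\sigma):\ \ \VV_\bt[\ell(\x^\star,\xit)]\le\sigma^2\ \text{ for }\|\bt-\g\|\le1.
\]
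The \emph{minimax suboptimality} $\mathcal E_n(\mathcal P)$ is the infimum of the values that some rule for the selection problem guarantees with probability at least $1-\delta$ under all models in $\mathcal P$. In this section \eqref{eq:VAW} is run with $\delta/2$ in place of $\delta$. Its guarantees apply to every problem with $N$ decisions.

\begin{theorem}[Minimax Rates]\label{thm:rates}
Let $N\ge2$, $\delta\le1/16$, $\sigma\in[0,1/2]$ and $\chi\in\{0,1\}$. Let $\epsilon>0$ be the unique solution of
\begin{equation}\label{eq:rate}
\epsilon^2\int_0^{\epsilon^{1/\beta}}\frac{r^{p-1}\,\mathrm dr}{\sigma^2+\epsilon+\chi r^2}=\frac\Lambda n.
\end{equation}
There is a constant $C$, depending only on $p$, $\beta$, $L$ and the behavior of $f$ near $\g$, such that
\[
\epsilon/C\le\mathcal E_n(\mathcal P_\chi(\sigma))\le C\epsilon\qquad\text{whenever }n\ge C\Lambda.
\]
The upper bound is attained by \eqref{eq:VAW} with $\tau=1$, for all $\sigma$ and $\chi$ at once.
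\end{theorem}

\noindent The proof is in Appendix~\ref{app:rates}. If $\chi=0$ or $\beta\le2$, then $\chi r^2\le\epsilon$ in \eqref{eq:rate}, and so
\begin{equation}\label{eq:simple}
\mathcal E_n(\mathcal P_\chi(\sigma))\asymp\Big(\frac{\sigma^2\Lambda}n\Big)^{\frac\beta{2\beta+p}}+\Big(\frac\Lambda n\Big)^{\frac\beta{\beta+p}}.
\end{equation}
For $\beta=1$ and $\sigma=1/2$ this is the rate of \citet{WHH}. Under our additional assumption \ref{A3}, their exponent $1/(p+2)$ improves to $1/(p+1)$ at $\sigma=0$. If $\chi=1$, $\beta>2$ and $\sigma=0$, the integral in \eqref{eq:rate} is of order $\epsilon^{-1/2}$, $\log(1/\epsilon)$ or $\epsilon^{(p-2)/\beta}$, depending on the dimension. This gives
\[
\mathcal E_n(\mathcal P_1(0))\asymp\begin{cases}(\Lambda/n)^{2/3}&\text{if }p=1,\\ \sqrt{\Lambda/(n\log(n/\Lambda))}&\text{if }p=2,\\ (\Lambda/n)^{\beta/(2\beta+p-2)}&\text{if }p\ge3.\end{cases}
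\]

For $\beta\le2$, which includes the smoothness level of Section~\ref{sec:NW}, we can also identify the constant. The mechanism is the one behind exact constants in sup-norm estimation \citep{Korostelev}. The proof is in Appendix~\ref{app:const}.

\begin{theorem}[Exact Minimax Constant]\label{thm:const}
Fix $\beta\le2$, $\sigma\in(0,1/2)$ and $\delta\in(0,1)$. If $N\to\infty$ and $\log N=o(n)$, then
\[
\mathcal E_n(\mathcal P_1(\sigma))=(1+o(1))\left(\frac{2\sigma^2(2L)^{p/\beta}\log N}{n\,f(\g)\int_{\RR^p}(1-\|\bt\|^\beta)_+^2\,\mathrm d\bt}\right)^{\frac\beta{2\beta+p}}.
\]
This value is attained by \eqref{eq:VAW} with $\tau=1/\log(n/\log N)$.
\end{theorem}

\begin{remark}[The bias cannot be ignored]\label{rem:bias}
With $h\asymp n^{-1/(p+4)}$ and zero variance, \eqref{eq:old} suggests the rate $n^{-4/(p+4)}$. This is faster than the minimax rate $n^{-2/(p+2)}$ in \eqref{eq:simple}, so it cannot hold uniformly over models. The conclusion persists under the assumptions of Section~\ref{sec:NW}. To see this, take $f$ Gaussian in Appendix~\ref{app:rates}, replace the three atoms used there by smooth densities on disjoint bounded intervals, and let the loss return the corresponding atom. The divergences are unchanged. For fixed $N$, the first two derivatives of the joint densities are bounded uniformly in $n$.
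\end{remark}

\begin{remark}[The smoothness must be known]\label{rem:adapt}
No rule attains the rates of Theorem~\ref{thm:rates} for two values $\beta<\beta'$ at once, for a reason familiar from confidence intervals \citep{Low}. Let $\psi$ be a smooth function supported in the unit ball with $0\le\psi\le\psi(\bm0)=1$. Put $h=n^{-1/(2\beta+p)}$ and $\epsilon=\kappa h^\beta$. Let one decision cost $1/2$ surely. Let a second have a Bernoulli cost, with mean $1/2-\epsilon$ in one model and $1/2-\epsilon+2\epsilon\psi((\bt-\g)/h)$ in another. The divergence between the two sample distributions is $O(n\epsilon^2h^p)=O(\kappa^2)$. For small $\kappa$, Pinsker's inequality shows that every rule loses $\epsilon$ with probability at least $1/4$ in one of the models. Yet the first model has smoothness $\beta'$, and the second lies in $\mathcal P_0(0)$ with smoothness $\beta$. Both of the corresponding minimax rates are $o(\epsilon)$.
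\end{remark}

\section{Concluding remarks}\label{sec:end}

The difficulty of \eqref{eq:SO} is captured by one convex program over weight vectors, whose data are the covariates and the variances of the optimal decision. A single scheme attains its value without knowing those variances. The scheme needs the smoothness class as an input, which Remark~\ref{rem:adapt} shows to be unavoidable. Our results are statistical. The numerical constants are large, we have not given an efficient algorithm for \eqref{eq:VAW}, and the lower bounds cover finite decision sets only. A natural next step is a convex formulation with the same guarantee for convex losses, where the negative weights needed for $\beta>2$ are an obstacle \citep{HHL}.

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2018)]{AK} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86, 2018.
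\bibitem[Bertsimas and Kallus(2020)]{BK} D.~Bertsimas and N.~Kallus. From predictive to prescriptive analytics. \emph{Management Science}, 66, 2020.
\bibitem[Bertsimas and McCord(2018)]{BM} D.~Bertsimas and C.~McCord. Optimization over continuous and multi-dimensional decisions with observational data. \emph{NeurIPS}, 2018.
\bibitem[Birg\'e(2006)]{Birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.
\bibitem[Boucheron et~al.(2013)]{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Donoho(1994)]{Donoho} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.}, 22, 1994.
\bibitem[Duchi and Namkoong(2019)]{DN} J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \emph{J. Mach. Learn. Res.}, 20, 2019.
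\bibitem[Fang et~al.(2026)]{FCHW} L.~Fang, J.~Cheng, G.~A. Hanasusanto, and Y.~Wang. Distributionally robust optimization via targeted integral probability metrics for general data processes. arXiv:2607.05731, 2026.
\bibitem[Hannah et~al.(2010)]{HPB} L.~Hannah, W.~Powell, and D.~Blei. Nonparametric density estimation for stochastic optimization with an observable state variable. \emph{NeurIPS}, 2010.
\bibitem[Hong et~al.(2026)]{HHL} L.~J. Hong, W.~Huang, and X.~Li. Contextual decision making: predictive or generative. arXiv:2610.32584, 2026.
\bibitem[Jin et~al.(2021)]{JYW} Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021.
\bibitem[Juditsky and Nemirovski(2009)]{JN} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Kallus(2018)]{Kallus} N.~Kallus. Balanced policy evaluation and learning. \emph{NeurIPS}, 2018.
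\bibitem[Korostelev(1993)]{Korostelev} A.~P. Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.}, 38, 1993.
\bibitem[Le~Cam(1973)]{LeCam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Low(1997)]{Low} M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25, 1997.
\bibitem[Maurer and Pontil(2009)]{MP} A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem[Patschkowski and Rohde(2016)]{PR} T.~Patschkowski and A.~Rohde. Adaptation to lowest density regions with application to support recovery. \emph{Ann. Statist.}, 44, 2016.
\bibitem[Sacks and Ylvisaker(1978)]{SY} J.~Sacks and D.~Ylvisaker. Linear estimation for approximately linear models. \emph{Ann. Statist.}, 6, 1978.
\bibitem[Srivastava et~al.(2021)]{SWHH} P.~R. Srivastava, Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. On data-driven prescriptive analytics with side information: a regularized Nadaraya-Watson approach. arXiv:2110.04855, 2021. Journal version: \emph{Manufacturing \& Service Operations Management}, doi:10.1287/msom.2024.0997. Our statements refer to the arXiv version.
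\bibitem[Wang et~al.(2024a)]{WCW} T.~Wang, N.~Chen, and C.~Wang. Contextual optimization under covariate shift: a robust approach by intersecting Wasserstein balls. arXiv:2406.02426, 2024.
\bibitem[Wang et~al.(2024b)]{WHH} Y.~Wang, G.~A. Hanasusanto, and C.~P. Ho. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764, 2024.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

We first show that nearby profiles define comparable norms.

\begin{lemma}\label{lem:comp}
For any profiles $c,c'$ with $\rho=\rho(c,c')$ and any $\bu\in\RR^n$,
\begin{align}
\textstyle\sum_iu_i^2(m_i^{c,1}-m_i^{c',1})^2&\le\rho\|\bu\|_\infty\|\bu\|_{c,c'},\label{eq:mean}\\
|V(\bu,\bv^c)-V(\bu,\bv^{c'})|&\le3\rho\|\bu\|_\infty\|\bu\|_{c,c'},\label{eq:var}\\
\|\bu\|_{c,c'}&\le(2+3\rho)\min\{\|\bu\|_c,\|\bu\|_{c'}\}.\label{eq:norm}
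\end{align}
\end{lemma}
\begin{proof}
The norm $\|\cdot\|_{c,c'}$ is monotone in the absolute values of the coordinates. For any $\bm a\in\RR^n$ and $k\in\{1,2\}$, definition \eqref{eq:rho} therefore gives
\[
\Big|\sum_ia_iu_i^2(m_i^{c,k}-m_i^{c',k})\Big|\le\rho\|\bm a\|_\infty\|\bu\|_\infty\|\bu\|_{c,c'}.
\]
Taking $k=1$ and $\bm a=\bm m^{c,1}-\bm m^{c',1}$ proves \eqref{eq:mean}. Applying the same inequality to both terms of
\[
v_i^c-v_i^{c'}=(m_i^{c,2}-m_i^{c',2})-(m_i^{c,1}+m_i^{c',1})(m_i^{c,1}-m_i^{c',1})
\]
proves \eqref{eq:var}. Let $X$ be the larger and $Y$ the smaller of $\|\bu\|_c$ and $\|\bu\|_{c'}$. Since $A\|\bu\|_\infty\le Y$, inequality \eqref{eq:var} yields $X\le Y+\sqrt{3\rho XY}\le Y+(3\rho Y+X)/2$. This is \eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
The space $E=\{(q(\g^i)\mathbf 1\{b_i<1\})_{i\in[n]}:q\in\mathcal Q\}$ has dimension at most $K$. By the definition of $\HH$, each profile $c'$ admits $e^{c'}=(\bm e^{c',1},\bm e^{c',2})\in E\times E$ with $|m_i^{c',k}-e_i^{c',k}|\le b_i$ for all $i$ and $k$. Equip $E\times E$ with the norm $\|e\|_*=\max_k\max_{\|\bu\|_c\le1}|\bu^\top\bm e^k|$.

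Let $s=2+3r$ and $S=\{c'\in\mathcal N:\rho(c,c')\le r\}$. For $c'\in S$, inequality \eqref{eq:norm} gives $\|e^{c'}-e^c\|_*\le rs+2$. Suppose that $c',c''\in S$ satisfy $\|e^{c'}-e^{c''}\|_*\le1/s$. Any $\bu$ with $\|\bu\|_{c',c''}\le1$ has $\|\bu\|_c\le s$ by \eqref{eq:norm}, and so
\[
|\bu^\top(\bm m^{c',k}-\bm m^{c'',k})|\le1+2\sum_ib_i|u_i|\le3.
\]
As $\mathcal N$ is separated, this forces $c'=c''$. The points $e^{c'}$, $c'\in S$, are thus more than $1/s$ apart and lie in a ball of radius $rs+2$. Comparing volumes gives
\[
|S|\le(1+2s(rs+2))^{2K}\le(71r^3)^{2K}\le(5r)^{6K}.
\]

For $j\ge0$, consider the $c'\in\mathcal N$ with $1000\cdot2^j<\rho(c,c')\le1000\cdot2^{j+1}$. Since $A\ge60K$, there are at most $(10^4\,2^j)^{6K}\le e^{(1+j)A}\le e^{2^jA}$ of them. Each contributes at most $e^{-3\cdot2^jA}$ to \eqref{eq:tail}. The total is at most $\sum_{j\ge0}e^{-2^{j+1}A}\le e^{-A}$.
\end{proof}

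\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

\begin{proof}
Fix $\x$, write $z_i=\ell(\x,\bm\xi^i)$ and $\bv=\bv(\x)$, and let $\pi_c$ be the probability that $c$ is retained for $\x$.

We first claim that every distant pair in $\mathcal N$, with $\rho=\rho(c,c')$, satisfies
\begin{equation}\label{eq:pair}
\min\{\pi_c,\pi_{c'}\}\le e^{-a},\qquad a=A\rho/300.
\end{equation}
Let $k$ and $\bu$ belong to the pair, so that $\|\bu\|_\infty\le1/A$, and put $T=\sum_iu_iz_i^k$. The numbers $\bu^\top\bm m^{c,k}$ and $\bu^\top\bm m^{c',k}$ are $\rho$ apart. After relabeling, the first is at least $\rho/2$ away from $\EE T$. We distinguish two cases.

Suppose that $AV(\bu,\bv)\le2\rho$. As $z\mapsto z^k$ is $2$-Lipschitz on $[0,1]$, we have $\VV[T]\le8\rho/A$. For $c$ to pass the first test in \eqref{eq:test}, $T$ must deviate from its mean by at least $\rho/4$ in a fixed direction. The right side of \eqref{eq:C1} is at most $\rho\sqrt{16/300}+\rho/900<\rho/4$, so $\pi_c\le e^{-a}$.

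Suppose instead that $AV(\bu,\bv)>2\rho$. Apply \eqref{eq:C2} to the variables $(z_i-m_i^{c,1})^2$, whose means are at least $v_i$. With probability at least $1-e^{-a}$,
\[
\sqrt{A\textstyle\sum_iu_i^2(z_i-m_i^{c,1})^2}\ge\sqrt{2\rho}-\sqrt{\rho/150}>\sqrt\rho,
\]
and then $c$ fails the second test. This proves \eqref{eq:pair}.

Next fix $c\in\mathcal N$ and write $\w=\w^c$. By the definition of $B$ and Lemma~\ref{lem:conc}, with probability at least $1-2e^{-A}$ we have both
\begin{align*}
\EE_\g[\ell(\x,\xit)]&\le\hat\EE_\w[\ell(\x,\xit)]+B(\w)+\sqrt{2AV(\w,\bv)}+A\|\w\|_\infty/3,\\
\sqrt{V(\w,\bv)}&\le\sqrt{\textstyle\sum_iw_i^2(z_i-m_i^{c,1})^2}+\sqrt{2A}\,\|\w\|_\infty.
\end{align*}
Together these give $\EE_\g[\ell(\x,\xit)]\le U_c(\x)$.

Finally, let $c_0$ maximize $\pi_c$ over $\mathcal N$. This profile is not random. By \eqref{eq:pair}, every $c$ distant from $c_0$ has $\pi_c\le e^{-A\rho(c_0,c)/300}$. By \eqref{eq:tail}, the probability that any such $c$ is retained is at most $e^{-A}$. By Lemma~\ref{lem:net}, at most $5000^{6K}\le e^{52K}$ members of $\mathcal N$ are not distant from $c_0$. Hence
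\[
\PP\big(U(\x)<\EE_\g[\ell(\x,\xit)]\big)\le e^{-A}+2e^{52K-A}\le3e^{-8K}\delta/|\X|.
\]
A union bound over $\X$ finishes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
The true first and second moments of $z_i=\ell(\x,\bm\xi^i)$ form a profile $c^\circ$ with variance vector $\bv=\bv(\x)$. Choose $c\in\mathcal N$ with $\rho(c,c^\circ)\le3$. By \eqref{eq:norm},
\begin{equation}\label{eq:eleven}
\|\cdot\|_{c,c^\circ}\le11\min\{\|\cdot\|_c,\|\cdot\|_{c^\circ}\}.
\end{equation}

We first show that $c$ is likely to be retained. Let $c'\in\mathcal N$ be distant from $c$, with $\rho=\rho(c,c')>1000$ and associated $k$ and $\bu$. Then $A\|\bu\|_\infty\le1$ and $\|\bu\|_{c,c^\circ}\le11$. From \eqref{eq:rho} and \eqref{eq:mean} we obtain
\[
\Big|\EE\sum_iu_i(z_i^k-m_i^{c,k})\Big|\le33,\qquad AV(\bu,\bv)\le121,\qquad A\,\EE\sum_iu_i^2(z_i-m_i^{c,1})^2\le121+33.
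\]
Apply Lemma~\ref{lem:conc} with $a=A\rho/300$. With probability at least $1-3e^{-a}$, the two left sides in \eqref{eq:test} are at most
\[
33+\sqrt{968\rho/300}+\rho/900<\rho/4\qquad\text{and}\qquad\big(\sqrt{154}+\sqrt{\rho/150}\big)^2<\rho.
\]
By \eqref{eq:tail}, the profile $c$ is retained with probability at least $1-3e^{-A}$.

We next compare $\Phi(\cdot,\bv^c)$ with $\Phi(\cdot,\bv)$. Let $\theta=\tau/100$ and $\w\in\mathcal W$. The function that equals $(1+b_i\operatorname{sign}w_i)/2$ at each $\g^i$ and $1/2$ elsewhere belongs to $\HH$, so $\sum_ib_i|w_i|\le2B(\w)$. Consequently, for every profile $c'$,
\begin{equation}\label{eq:dom}
\|\w\|_{c'}\le\Phi(\w,\bv^{c'}),\qquad A\|\w\|_\infty\le\theta^2\Phi(\w,\bv^{c'}).
\end{equation}
Let $F$ be the smaller of $\Phi(\w,\bv^c)$ and $\Phi(\w,\bv)$. Using $\lambda^2\le8A$ with \eqref{eq:var}, \eqref{eq:eleven} and \eqref{eq:dom}, we find
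\[
|\Phi(\w,\bv^c)-\Phi(\w,\bv)|\le\sqrt{8A\cdot9\|\w\|_\infty\cdot11F}\le29\theta F.
\]
Applying this to $\w^c$ and to $\w^{c^\circ}$ gives
\begin{equation}\label{eq:oracle}
\Phi(\w^c,\bv)\le(1+29\theta)\Phi(\w^c,\bv^c)\le(1+29\theta)\Phi(\w^{c^\circ},\bv^c)\le(1+29\theta)^2\min_{\w\in\RR^n}\Phi(\w,\bv).
\end{equation}

It remains to bound $U_c(\x)$. Write $\w=\w^c$. By \eqref{eq:mean} and \eqref{eq:eleven}, the mean of $\sum_iw_i^2(z_i-m_i^{c,1})^2$ is at most $V(\w,\bv)+33\|\w\|_\infty\|\w\|_{c^\circ}$. Use \eqref{eq:C1} with $a=\log(2/\delta)\le A$ and \eqref{eq:C2} with $a=A$. With probability at least $1-\delta/2-e^{-A}$,
\begin{align*}
U_c(\x)-\EE_\g[\ell(\x,\xit)]&\le2B(\w)+\lambda\sqrt{V(\w,\bv)}+6A\|\w\|_\infty+\sqrt{66A\|\w\|_\infty\|\w\|_{c^\circ}}\\
&\le(1+9\theta)\Phi(\w,\bv),
\end{align*}
where the last step uses \eqref{eq:dom}. Now combine this with \eqref{eq:oracle}. We have $(1+9\theta)(1+29\theta)^2\le1+\tau$, because the left side is convex in $\tau$ and the inequality holds at $\tau=0$ and $\tau=1$. The total failure probability is at most $\delta/2+4e^{-A}\le3\delta/4$.
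\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use a standard combination of the arguments of Le Cam and Fano. Let $(P_\bt)$ and $(Q_\bt)$ be conditional distributions on $[0,1]$. For $j\in[N]$, let $\PP_j$ be the law of the sample when the coordinates of $\xit$ are conditionally independent, coordinate $j$ follows $P_\bt$, and all others follow $Q_\bt$. Under $\PP_0$ all coordinates follow $Q_\bt$. The covariates may be fixed or random.

\begin{lemma}\label{lem:test}
Let $N\ge2$ and $\delta\le1/16$. If $I:=\EE\sum_i\KL(P_{\g^i}\|Q_{\g^i})\le\Lambda/7$, then every rule $\hat\jmath$ has $\PP_j(\hat\jmath\ne j)>\delta$ for some $j\in[N]$.
\end{lemma}
\begin{proof}
Suppose not. By Jensen's inequality, $\int\sqrt{\mathrm dP\,\mathrm dQ}\ge e^{-\KL(P\|Q)/2}$. Multiplying over the observations and the first two coordinates, and using Jensen's inequality again, gives $\int\sqrt{\mathrm d\PP_1\mathrm d\PP_2}\ge e^{-I}$. The Cauchy-Schwarz inequality on $\{\hat\jmath=1\}$ and on its complement bounds this integral by $2\sqrt\delta$. Hence $I\ge\frac12\log(1/\delta)-\log2\ge\frac14\log(1/\delta)\ge\log2$.

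Some $j$ has $\PP_0(\hat\jmath=j)\le1/N$. The data processing inequality gives $I=\KL(\PP_j\|\PP_0)\ge\frac{15}{16}\log N-\log2$. Thus $\Lambda\le(32/15+4)I<7I$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the bounded, convex and symmetric sets
\begin{align*}
\mathcal D&=\big\{\big(\phi(\g)-\tfrac12,\ (\phi(\g^i)-\tfrac12)_{i\in[n]}\big):\phi\in\HH\big\},\\
\mathcal C&=\big\{(\sqrt{v_i}\,a_i+a_i')_{i\in[n]}:\|\bm a\|^2\le\Lambda,\ \|\bm a'\|_1\le\Lambda\big\}.
\end{align*}
Since $\overline{\mathcal D}\times\mathcal C$ is compact, the minimax theorem gives
\[
R=\min_\w\max_{(d_0,\bm d)\in\overline{\mathcal D},\,\bm e\in\mathcal C}\big\{d_0+\w^\top(\bm e-\bm d)\big\}=\max\big\{d_0:(d_0,\bm d)\in\overline{\mathcal D},\ \bm d\in\mathcal C\big\}.
\]
The origin is in the relative interior of $\mathcal D$, so half of a maximizer lies in $\mathcal D$. We obtain a function $\varphi$ with $\frac12+\varphi\in\HH$, $\varphi(\g)=R/2$ and $|\varphi(\g^i)|\le\max\{\sqrt{v_i}|a_i|,|a_i'|\}$, for some $\bm a,\bm a'$ as in $\mathcal C$. Put $H(y,v)=\min\{y^2/v,|y|\}$, with $H(y,0)=|y|$. Then $\sum_iH(\varphi(\g^i),v_i)\le\|\bm a\|^2+\|\bm a'\|_1\le2\Lambda$.

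Let $\Delta=\varphi/250$, and let $v(\bt)$ be the variance of $P_\bt$. We construct $Q_\bt$ with mean $\mu+\Delta$ and $\KL(P_\bt\|Q_\bt)\le16H(\Delta,v)$, suppressing the argument $\bt$.

If $|\Delta|<v/2$, let $Q$ have density $1+\Delta(z-\mu)/v$ with respect to $P$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the divergence is at most $\Delta^2/v=H(\Delta,v)$.

Otherwise, let $z_0=1$ if $\Delta\ge0$ and $z_0=0$ if $\Delta<0$. Let $Q$ be the mixture of $P$ and the point mass at $z_0$ that gives the latter the weight $\pi=\Delta/(z_0-\mu)\le4|\Delta|\le1/2$. The divergence is at most $-\log(1-\pi)\le8|\Delta|\le16H(\Delta,v)$.

Summing over the covariates gives $I\le32\Lambda/250\le\Lambda/7$. The mean $\mu$ is the average of $2\mu-\frac12$ and $\frac12$, and $\mu+\Delta$ is the average of $2\mu-\frac12$ and $\frac12+2\Delta$. Both therefore belong to $\HH$. Each $\PP_j$, $j\in[N]$, thus satisfies \ref{A1}--\ref{A3}. Its optimal decision is $j$, and every other decision has suboptimality $\Delta(\g)=R/500$. Lemma~\ref{lem:test} finishes the proof.
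\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

Take $\g=\bm0$, and choose $r_\star\le1$ such that $f(\bm0)/2\le f\le2f(\bm0)$ on the ball of radius $r_\star$. Constants depend only on $p,\beta,L,f(\bm0)$ and $r_\star$, and $C$ may change from line to line. We fix a norm on the dual space of $\mathcal Q$.

\begin{lemma}\label{lem:annulus}
Let $r\le r_\star$. With probability at least $1-Ke^{-nr^p/C}$, the following holds. For every linear functional $\mathcal L$ on $\mathcal Q$ there is a vector $\w$, supported on $\{i:r/2<\|\g^i\|<r\}$, such that
\[
\sum_iw_iq(\g^i/r)=\mathcal L(q)\ \ \forall q\in\mathcal Q,\qquad\|\w\|_1\le C\|\mathcal L\|,\qquad\|\w\|_\infty\le\frac{C\|\mathcal L\|}{nr^p}.
\]
\end{lemma}
\begin{proof}
No nonzero polynomial vanishes on the annulus $1/2<\|\bt\|<1$. It therefore contains $K$ points at which evaluation is a bijection from $\mathcal Q$ to $\RR^K$. Choose disjoint balls around these points, inside the annulus, so small that the inverse map stays uniformly bounded when each point moves within its ball. By Chernoff's bound, with the stated probability each ball dilated by $r$ contains at least $m=\lceil nr^p/C\rceil$ covariates. Form $m$ disjoint $K$-tuples with one covariate from each ball. Each tuple represents $\mathcal L$ with weights bounded by $C\|\mathcal L\|$. Average these $m$ representations.
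\end{proof}

\begin{lemma}\label{lem:local}
Uniformly over $\mathcal P_1(\sigma)$, the variance $v(\bt)=\VV_\bt[\ell(\x^\star,\xit)]$ satisfies, for $\|\bt\|\le1$,
\[
v(\bt)\le\sigma^2+C(\|\bt\|+\|\bt\|^\beta)\qquad\text{and}\qquad v(\bt)\le2\sigma^2+C(\|\bt\|^2+\|\bt\|^\beta).
\]
\end{lemma}
\begin{proof}
Let $\mu_0=\EE_\g[\ell(\x^\star,\xit)]$ and $G(\bt)=\EE_\bt[(\ell(\x^\star,\xit)-\mu_0)^2]$, so that $v\le G\le1$. By \ref{A2} and \ref{A3}, some $q\in\mathcal Q$ has $|G(\bt)-q(\bt)|\le3L\|\bt\|^\beta$. In particular $q(\bm0)\le\sigma^2$. Also $|q|\le1+3L$ on the unit ball, so the coefficients of $q$ are bounded by $C$. This gives the first inequality. The second follows from $G(\bt)\le G(\bt)+G(-\bt)\le q(\bt)+q(-\bt)+6L\|\bt\|^\beta$, where the linear terms cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
The left side of \eqref{eq:rate} increases strictly and continuously from $0$ to $\infty$. It is at least $\epsilon^{2+p/\beta}/(3p)$ for $\epsilon\le1$. Thus $\epsilon$ is unique, and it is small, uniformly in $\sigma$, when $n/\Lambda$ is large. Write $h=\epsilon^{1/\beta}\le r_\star$, and let $J=\Lambda/(n\epsilon^2)$ be the integral in \eqref{eq:rate}.

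\emph{Upper bound.} Let $r_j=2^{-j}h$ for $j\ge0$, and keep the indices with $nr_j^p\ge C_1\Lambda$. For a large constant $C_1$, Lemma~\ref{lem:annulus} applies to all kept radii with probability at least $1-e^{-\Lambda}\ge1-\delta/2$. Let $\w^j$ be the weights it provides for $\mathcal L(q)=q(\bm0)$. Summing over the kept indices, put
\[
a_j=\frac{r_j^p}{\sigma^2+\epsilon+\chi r_j^2},\qquad S=\sum_ja_j,\qquad\w=\sum_j\frac{a_j}S\w^j.
\]
The interval $[r_j/2,r_j]$ contributes at most $4a_j$ to $J$. The discarded radii together contribute at most $C_1\Lambda/(n\epsilon)=C_1\epsilon J\le J/2$. Hence $S\ge J/8$, that is, $nS\ge\Lambda/(8\epsilon^2)$.

By \eqref{eq:repro}, $B(\w)\le C\epsilon$. On the $j$th annulus the variance of the cost of $\x^\star$ is at most $C(\sigma^2+\epsilon+\chi r_j^2)$, by Lemma~\ref{lem:local} if $\chi=1$ and by assumption if $\chi=0$. The annuli are disjoint and $\|\w^j\|^2\le C/(nr_j^p)$, so
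\[
V(\w,\bv(\x^\star))\le\sum_j\frac{a_j^2}{S^2}\,\frac C{na_j}=\frac C{nS}\le\frac{C\epsilon^2}\Lambda,\qquad\|\w\|_\infty\le\frac C{nS\epsilon}\le\frac{C\epsilon}\Lambda.
\]
Since $A\le C\Lambda$, Theorem~\ref{thm:main} applied conditionally on the covariates gives $\sub(\hat\x)\le C\epsilon$ with total probability at least $1-\delta$.

\emph{Lower bound.} Let $\psi$ be as in Remark~\ref{rem:adapt}, let $0<\kappa\le1/16$, and set
\[
a(\bt)=\sigma^2+\frac{\chi\kappa\|\bt\|^2}{1+\|\bt\|^2},\qquad\Delta(\bt)=\kappa\epsilon\,\psi(\bt/h).
\]
On the atoms $(0,\frac12,1)$, let $P_\bt$ have masses $(a,1-2a,a)$ and let $Q_\bt$ have masses $(a,1-2a-2\Delta,a+2\Delta)$. Their means are $\frac12$ and $\frac12+\Delta$, and $P_\bt$ has variance $a/2$. As $\epsilon=h^\beta$, both $a$ and $\Delta$ are within $C\kappa\|\bt\|^\beta$ of their Taylor polynomials in $\mathcal Q$. For small $\kappa$, the models $\PP_1,\dots,\PP_N$ therefore lie in $\mathcal P_\chi(\sigma)$.

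We bound $\KL$ by the chi-square divergence and use $1-2a-2\Delta\ge1/4$. Wherever $\Delta(\bt)>0$,
\[
\KL(P_\bt\|Q_\bt)\le\frac{20\Delta^2}{a+2\Delta}\le\frac{20\kappa^2\epsilon^2}{a+2\kappa\epsilon}\le\frac{40\kappa\epsilon^2}{\sigma^2+\epsilon+\chi\|\bt\|^2}.
\]
Elsewhere, and in particular for $\|\bt\|\ge h$, the divergence is zero. Hence $I\le C\kappa n\epsilon^2J=C\kappa\Lambda\le\Lambda/7$ for small $\kappa$. By Lemma~\ref{lem:test}, every rule loses $\kappa\epsilon$ with probability greater than $\delta$ under some $\PP_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

\begin{proof}
Take $\g=\bm0$. Let $\mathcal K_\beta(\bt)=(1-\|\bt\|^\beta)_+$ and $I_k=\int\mathcal K_\beta^k$. Let $\epsilon$ be the claimed value without the factor $1+o(1)$, and define $h$ by $2Lh^\beta=\epsilon$. Then
\begin{equation}\label{eq:bal}
nh^pf(\bm0)I_2\,\epsilon^2=2\sigma^2\log N,\qquad h\to0,\qquad nh^p\to\infty.
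\end{equation}

\emph{Upper bound.} Let $w_i^0=\mathcal K_\beta(\g^i/h)/(nh^pf(\bm0)I_1)$. By Chebyshev's inequality, $\sum_iw_i^0\varphi(\g^i/h)\to\int\mathcal K_\beta\varphi/I_1$ in probability for every continuous $\varphi$. For $\varphi\in\mathcal Q$, which has degree at most one, the limit is $\varphi(\bm0)$. The functional $\mathcal L(q)=q(\bm0)-\sum_iw_i^0q(\g^i/h)$ thus has norm $o_P(1)$.

With probability tending to one, Lemma~\ref{lem:annulus} with $r=h$ represents $\mathcal L$ by a vector $\w'$ with $\|\w'\|_1=o_P(1)$ and $\|\w'\|_\infty=o_P(1/(nh^p))$. The sum $\w=\w^0+\w'$ satisfies the condition in \eqref{eq:repro}. Since $\|\bt\|^\beta=1-\mathcal K_\beta(\bt)$ on the unit ball,
\[
2B(\w)\le\epsilon\Big(1-\frac{I_2}{I_1}+o_P(1)\Big),\qquad\|\w\|^2=\frac{I_2+o_P(1)}{nh^pf(\bm0)I_1^2}.
\]
We have $\lambda=(1+o(1))\sqrt{2\log N}$. The first inequality of Lemma~\ref{lem:local} and \eqref{eq:bal} then give
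\[
\lambda\sqrt{V(\w,\bv(\x^\star))}\le\epsilon\,(I_2/I_1+o_P(1)).
\]
The last term of \eqref{eq:Phi} is $O_P(\epsilon^2/\tau^2)=o_P(\epsilon)$. Therefore $\Phi(\w,\bv(\x^\star))\le(1+o_P(1))\epsilon$, with error terms that do not depend on the model. Since $\tau\to0$, Theorem~\ref{thm:main} gives the upper bound.

\emph{Lower bound.} Fix $s\in(0,1)$ and let $\Delta(\bt)=sL(h^\beta-\|\bt\|^\beta)_+=\frac{s\epsilon}2\mathcal K_\beta(\bt/h)$. For large $n$, let $P_\bt$ have masses $(2\sigma^2+\Delta,\,1-4\sigma^2,\,2\sigma^2-\Delta)$ on $(0,\frac12,1)$, and let $Q_\bt$ have the same masses in reverse order. The means are $\frac12\mp\Delta$. The law $P_\bt$ has second moment $\frac14+\sigma^2-\Delta$ and variance at most $\sigma^2$. Hence $\PP_1,\dots,\PP_N$ lie in $\mathcal P_1(\sigma)$, and each wrong decision loses $s\epsilon$.

Uniformly in $\bt$,
\[
\KL(P_\bt\|Q_\bt)=2\Delta\log\frac{2\sigma^2+\Delta}{2\sigma^2-\Delta}=(1+o(1))\frac{2\Delta^2}{\sigma^2},
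\]
and the log-likelihood ratio of one observation is $O(\Delta)$. By \eqref{eq:bal}, under $\PP_j$ the variable $Z_j=\log(\mathrm d\PP_j/\mathrm d\PP_0)$ has mean $(s^2+o(1))\log N$ and variance $O(\log N)$. Given any rule $\hat\jmath$, choose $j$ with $\PP_0(\hat\jmath=j)\le1/N$. Then
\[
\PP_j(\hat\jmath=j)\le N^{s-1}+\PP_j(Z_j>s\log N)\to0
\]
by Chebyshev's inequality, uniformly over rules. Thus $\mathcal E_n(\mathcal P_1(\sigma))\ge s\epsilon$ for large $n$. Letting $s\uparrow1$ finishes the proof.
\end{proof}

\end{document}
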